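# Lower truncation of polymatroids: a nearly tight lower bound on extension complexity

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Imai, Imai and Hiraishi [*Extended formulations of lower-truncated transversal polymatroids*, Optim. Methods Softw. (2020)] proved that lower truncation multiplies the extension complexity of a polymatroid on $n$ elements by at most $n$. This note shows that, for general polymatroids, the factor $n$ is nearly optimal over a wide range of sizes. For large $n$ and $6n\le r\le \exp(n^{1/222})$, a probabilistic construction gives an integral polymatroid on at most $n$ elements, of extension complexity at most $r$, with a lower truncation of extension complexity at least $nr/(\ln r)^{222}$. This lower truncation is a matroid polytope. Conversely, no sequence of lower truncations, vector truncations, deletions and contractions raises the extension complexity from $r$ to more than $n(r+2)$.

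**KEYWORDS** Polymatroid; lower truncation; extension complexity; Cartesian product

**2010 MATHEMATICS SUBJECT CLASSIFICATIONS** 05B35; 90C27

## 1. Introduction

The extension complexity $\mathrm{xc}(P)$ of a polytope $P$ is the least number of inequalities in a linear system whose solution set projects onto $P$. It can be exponential for matroid polytopes, as Rothvoß [16] showed by counting and Pelleriti and Pokutta [15] showed, up to logarithmic factors in the exponent, for explicit matroids. It is therefore useful to know which operations on polymatroids preserve small formulations, and at what cost.

Lower truncation, also called Dilworth truncation, is the operation that produces graphic and sparsity matroids. Martin [13] gave a compact formulation for graphic matroids, and Iwata et al. [8] and Conforti et al. [3] treated sparsity matroids. Imai, Imai and Hiraishi [7, Theorem 2.2] proved a general bound: if $P'$ is a lower truncation of a polymatroid $P$ on $E$, then
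$$\mathrm{xc}(P')\le |E|\cdot \mathrm{xc}(P). \tag{1}$$
The strongest earlier evidence known to us that a large factor is needed comes from Pelleriti and Pokutta [14]. They proved that the spanning tree polytope of the complete graph has extension complexity $\Omega(|V|^3/\log^7|V|)$. This polytope is a face of a lower truncation of a polymatroid with $\mathrm{xc}(P)=O(|E|)$. Hence the factor in (1) must be $\Omega(|E|^{1/2}/\log^7|E|)$, at least when $\mathrm{xc}(P)$ is linear in $|E|$.

This note shows that (1) is tight up to a polylogarithmic factor. For large $n$ and $6n\le r\le\exp(n^{1/222})$, we find a polymatroid $P$ with $|E|\le n$ and $\mathrm{xc}(P)\le r$, and a lower truncation with $\mathrm{xc}(P')\ge nr/(\ln r)^{222}$ (Theorem 4.5). For polynomial $r$, the factor in (1) is thus $n/\mathrm{polylog}(n)$. The bound also holds for the base polytope of $P'$, and for approximations within $1+(\ln r)^{-7}$. The exponent 222 has not been optimized. We also show that the factor $|E|$ is paid only once when lower truncations are combined with the other operations considered in [7] (Theorem 2.1).

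The starting point is that one lower truncation can turn a single copy of a polymatroid $P_0$ into the Cartesian power $P_0^q$. Extension complexity is not additive under products [12], and the exponential bounds above are too coarse to measure a factor $|E|$. We therefore construct matroids on polylogarithmically many elements for which $\mathrm{xc}(P_0^q)$ can be determined up to a polylogarithmic factor.

These matroids use expansion in the manner of Balcan and Harvey [1]. The lower bound follows the pseudo-density method of Chan et al. [2], together with the decomposition into dense parts of Göös et al. [5] and Kothari et al. [10]. A test function of degree two keeps all losses polylogarithmic. For nearly optimal lower bounds on single polytopes of low dimension, by other methods, see Kwan et al. [11].

## 2. Extension complexity of lower-truncated polymatroids

Let $\rho:2^E\to\mathbb R$ be monotone and submodular with $\rho(\emptyset)=0$. Write $x(X)=\sum_{e\in X}x(e)$, and let $\chi_e$ be the unit vector of $e$. The polymatroid of $\rho$ is
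$$P(\rho)=\{x\in\mathbb R^E\mid x\ge0,\ x(X)\le\rho(X)\ (\emptyset\ne X\subseteq E)\}.$$
For $0\le l\le\min_e\rho(\{e\})$, its *$l$-lower truncation* is the polytope $P(\rho')$ given by the same formula with $\rho'=\rho-l$. It is again a polymatroid [4]. By [7, Lemma 2.1], it consists of the $x\ge0$ such that $x+l\chi_e\in P(\rho)$ for all $e\in E$.

*Vector truncation* intersects a polymatroid with $\{x\le a\}$ for some $a\ge0$. *Deletion* and *contraction* of an element $f$ fix $x(f)$ at $0$ and at its largest feasible value, respectively.

**Theorem 2.1:** *If $Q$ is obtained from $P(\rho)$ by any sequence of lower truncations, vector truncations, deletions and contractions, then $\mathrm{xc}(Q)\le|E|(\mathrm{xc}(P(\rho))+2)$.*

**Proof:** Let $E'$ be the current ground set. We claim that the current polytope is defined by $0\le x\le a$ and
$$x(X\cap E')+c(X\setminus E')\le\rho(X)-L\qquad(X\subseteq E,\ X\cap E'\neq\emptyset),$$
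for some $a$, some $L\ge0$ and some $c\in\mathbb R^{E\setminus E'}$ with $(0,c)\in P(\rho)$. This holds initially with $L=0$.

An $l$-lower truncation adds $l$ to $L$ and subtracts $l$ from each entry of $a$. A vector truncation changes only $a$. Fixing $x(f)=v$ moves $f$ out of $E'$, with $c(f)=v$. The inequalities with $X\cap E'=\{f\}$ then contain no variables. They hold because $v\chi_f$ was feasible, and they show that the new $(0,c)$ lies in $P(\rho)$. This proves the claim.

Thus $Q$ consists of the $x$ with $0\le x\le a$ and $(x,c)+L\chi_e\in P(\rho)$ for all $e\in E'$. Use one copy of a formulation of $P(\rho)$ for each $e$. ■

For the lower bound, let $\rho_0$ define a polymatroid on $E_0$, and let $E=\{1,\dots,q\}\times E_0$. Call the sets $\{j\}\times E_0$ *blocks*. Let $\pi:E\to E_0$ be the projection, and let $b(X)$ be the number of blocks that meet $X$. With $l=\rho_0(E_0)$, put
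$$\rho(X)=\rho_0(\pi(X))+l\,b(X). \tag{2}$$
Both summands are monotone and submodular, and $\rho(\{e\})\ge l$ for all $e$.

**Lemma 2.2:** *For $\rho$ in (2), $\mathrm{xc}(P(\rho))\le\mathrm{xc}(P(\rho_0))+3|E|$, and the $l$-lower truncation of $P(\rho)$ is $P(\rho_0)^q$.*

**Proof:** The polymatroid of a sum of two functions is the Minkowski sum of their polymatroids [17, Theorem 44.6]. So $x\in P(\rho)$ iff $x=x'+x''$ with $x',x''\ge0$, where $x''$ sums to at most $l$ on each block and $(\sum_j x'(j,e))_{e\in E_0}\in P(\rho_0)$. This gives the first assertion.

The truncated inequalities are $x(X)\le\rho_0(\pi(X))+l(b(X)-1)$. Those with $b(X)=1$ define $P(\rho_0)^q$. They imply the others, since one block contributes at most $\rho_0(\pi(X))$ to $x(X)$ and each further block contributes at most $l$. ■

## 3. Matroids from nearly orthogonal sets

Let $\lambda$ be a sufficiently large multiple of 10, and let $N$ be an integer with $1\le N\le\exp(\lambda)$. Put
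$$m=\lambda^{74},\qquad p=\lambda^{-3},\qquad R=\lambda^7/50,\qquad M=\lambda^4/1000,\qquad\delta=\lambda^{-36}.$$
Note that $pR=20M$ and $M\le R/4$. Let $E_0=\{1,\dots,m\}$, and call $Z\subseteq E_0$ *large* if $|Z|\ge R/2$. We use Hoeffding's inequality [6] and the Chernoff bound $\Pr[X\le\mathbb EX-t]\le\exp(-t^2/(2\mathbb EX))$. Both apply to binomial and hypergeometric variables [6,9].

**Lemma 3.1:** *There is a family $\mathcal H$ of $N$ subsets of $E_0$, each of size $pm$, such that*

(a) *$\bigl||H\cap H'|/m-p^2\bigr|\le\delta$ for distinct $H,H'\in\mathcal H$;*

(b) *for each large $Z$, at most $M$ sets $H\in\mathcal H$ satisfy $|H\cap Z|<2M$.*

**Proof:** Choose the sets independently and uniformly. A given pair violates (a) with probability at most $2\exp(-2\delta^2m)=2\exp(-2\lambda^2)$, and there are at most $\exp(2\lambda)$ pairs. The inequality in (a) also forces the two sets to be different.

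For (b), it suffices to take $|Z|=R/2$. Then $|H\cap Z|$ has mean $10M$, so it is less than $2M$ with probability at most $\exp(-3M)$. Hence (b) fails with probability at most $m^RN^M\exp(-3M^2)$. This tends to zero, because $M^2=10^{-6}\lambda^8$ and $R\ln m=O(\lambda^7\ln\lambda)$. ■

Fix such a family. Let $\nu(Z)$ be the number of its members disjoint from $Z$. The function $-\nu$ is monotone and submodular, and $\nu(Z)\le M$ for large $Z$. Define $h(Z)=R-\nu(Z)$ if $Z$ is large, and $h(Z)=|Z|$ otherwise. Put
$$\rho_0(X)=\min_{Z\subseteq X}\bigl(h(Z)+|X\setminus Z|\bigr),\qquad P_0=P(\rho_0).$$
By this definition,
$$P_0=\{x\in[0,1]^{E_0}\mid x(Z)\le R-\nu(Z)\ \text{ for all large }Z\}. \tag{3}$$

**Lemma 3.2:** *The function $\rho_0$ is the rank function of a matroid of rank $R$. With probability at least $1-\lambda^{-60}$, the entries of a uniformly random tuple in $E_0^R$ form a base.*

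**Proof:** The function $\rho_0$ is integral and satisfies $0\le\rho_0(X)\le|X|$. It is monotone because $h$ is.

Given $X$ and $X'$, choose minimizers $Z\subseteq X$ and $Z'\subseteq X'$, each empty or large. We have
$$h(Z)+h(Z')\ge h(Z\cup Z')+h(Z\cap Z').$$
This is trivial if one of the two sets is empty. If $Z\cap Z'$ is large, it follows from the submodularity of $-\nu$. In the remaining case it follows from $2(R-M)\ge R+R/2$. Adding
$$|X\setminus Z|+|X'\setminus Z'|\ge|(X\cup X')\setminus(Z\cup Z')|+|(X\cap X')\setminus(Z\cap Z')|$$
shows that $\rho_0$ is submodular. So it is a matroid rank function, and $\rho_0(E_0)\le h(E_0)=R$.

Suppose $|Y|=R$ and $|Y\cap H|\ge M$ for all $H\in\mathcal H$. If $Z$ is large and $\nu(Z)>0$, then $|Y\cap Z|\le R-M\le R-\nu(Z)$. Hence $Y$ is a base by (3). The entries of a random tuple fail to form such a set with probability at most $R^2/m+N\exp(-9M)\le\lambda^{-60}$. ■

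**Lemma 3.3:** $\mathrm{xc}(P_0)\le5Nm$.

**Proof:** Take variables $y,y^0\in\mathbb R^{E_0}$, and vectors $y^H$ supported on $H$ for $H\in\mathcal H$. Consider the system
$$0\le x\le y\le1,\qquad y(E_0)=R,\qquad y=y^0+\sum_{H}y^H,$$
$$y^0\ge0,\qquad y^H\ge0,\qquad y^H(H)+y^0(H)/M\ge1\quad(H\in\mathcal H).$$
It has $4m+N(pm+1)\le5Nm$ inequalities. We show that it projects onto $P_0$.

Take a solution and a large set $Z$. Let $\mathcal I$ consist of the members of $\mathcal H$ disjoint from $Z$. Since $|\mathcal I|\le M$,
$$y(E_0\setminus Z)\ge\sum_{H\in\mathcal I}\bigl(y^H(H)+y^0(H)/M\bigr)\ge\nu(Z).$$
So $x(Z)\le y(Z)\le R-\nu(Z)$, and $x\in P_0$.

Conversely, it suffices to find a solution in which $y$ is the incidence vector of a given base $Y$. Let $\mathcal D=\{H\in\mathcal H\mid|H\cap Y|<2M\}$, so that $|\mathcal D|\le M$. For $\mathcal I\subseteq\mathcal D$, let $Z$ be the complement of the union of $\mathcal I$. If $Z$ is large, then $|Y\setminus Z|\ge\nu(Z)\ge|\mathcal I|$. Otherwise $|Y\setminus Z|>R/2\ge|\mathcal I|$.

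Hall's theorem therefore gives distinct elements $e_H\in H\cap Y$ for $H\in\mathcal D$. Put $y^H=\chi_{e_H}$ for $H\in\mathcal D$ and $y^H=0$ otherwise, and let $y^0=y-\sum_Hy^H$. For $H\notin\mathcal D$ we have $y^0(H)\ge2M-M=M$, so all constraints hold. ■

## 4. Cartesian powers and the lower bound

Give $\Omega=E_0^R$ the uniform distribution. For $H\in\mathcal H$ and $\omega\in\Omega$, let $t_H(\omega)$ be the number of indices $a$ with $\omega_a\in H$. Put $d=4\lambda$, $\sigma=(R-d)p$ and $\varepsilon=\lambda^{-4}$. Our test function is
$$\varphi_H=(t_H-\sigma-1)(t_H-\sigma-2)-\sigma(1-p).$$
It satisfies $|\varphi_H|\le R^2$. Write $u_a=1_H(\omega_a)-p$.

**Lemma 4.1:** *Let $J$ be any set of $d$ indices, and let $w=|\{a\in J\mid\omega_a\in H\}|$. Then*
$$\varphi_H=(w-1)(w-2)+(2w-2-2p)\sum_{a\notin J}u_a+\sum_{\substack{a,a'\notin J\\a\ne a'}}u_au_{a'}, \tag{4}$$
*where the last sum is over ordered pairs. Moreover, $\mathbb E\varphi_H>0$ and $\mathbb E[(t_H-\frac12)\varphi_H]\le-0.6$.*

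**Proof:** Substituting $t_H-\sigma=w+\sum_{a\notin J}u_a$ and $u_a^2=(1-2p)u_a+p(1-p)$ gives (4).

Conditionally on the coordinates in $J$, the last two terms of (4) have mean zero. Since $w$ is binomial with parameters $d$ and $p$,
$$\mathbb E\varphi_H=\mathbb E[(w-1)(w-2)]\ge2-2dp>0.$$
By symmetry of the coordinates,
$$\mathbb E[t_H\varphi_H]=\frac Rd\,\mathbb E[w\varphi_H]=\frac Rd\,\mathbb E[w(w-1)(w-2)]\le Rd^2p^3=0.32.$$
The last assertion follows, as $dp=4\lambda^{-2}$. ■

The first term of (4) is nonnegative because $w$ is an integer. The next two lemmas use this to show that a bounded nonnegative function has a noticeably negative correlation with only a few tests. Call a function $g$ on $\Omega$ or $\Omega^q$ *admissible* if $0\le g\le\exp(3\lambda)$ and $\mathbb Eg\le1$.

**Lemma 4.2:** *If $g$ is admissible on $\Omega$, then fewer than $\lambda^{36}$ sets $H\in\mathcal H$ satisfy $\mathbb E[g\varphi_H]\le-\varepsilon$.*

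**Proof:** We first split $g$ into parts, as in [5,10]. Start with $g_*=g$, and repeat the following step while $\mathbb Eg_*>\exp(-\lambda)$. Under the distribution proportional to $g_*$, choose an inclusion-maximal index set $J_\tau$, possibly empty, that has an assignment of probability at least $(3/m)^{|J_\tau|}$. Let $g_\tau$ equal $g_*$ on the tuples with this assignment and zero elsewhere. Subtract $g_\tau$ from $g_*$.

The support of $g_*$ shrinks at each step, so the process ends with
$$g=g_*+\sum_\tau g_\tau,\qquad \mathbb Eg_*\le\exp(-\lambda).$$
At each step the distribution has density at most $\exp(4\lambda)$ with respect to the uniform one. Hence $3^{|J_\tau|}\le\exp(4\lambda)$, and $|J_\tau|\le d$.

Let $\mathbb E_\tau$ denote expectation under the distribution proportional to $g_\tau$. By maximality of $J_\tau$, under this distribution each coordinate outside $J_\tau$ has density at most 3 on $E_0$. Each pair of such coordinates has density at most 9 on $E_0^2$.

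Fix $\tau$, and apply (4) with a set $J\supseteq J_\tau$ of size $d$. On the support of $g_\tau$, the variable $w$ equals $\sum_{a\in J\setminus J_\tau}u_a$ plus a constant in $[0,d]$. Since $(w-1)(w-2)\ge0$, it follows that
$$\mathbb E_\tau\varphi_H\ge-2d\sum_{a\notin J_\tau}|\mathbb E_\tau u_a|-\sum_{\substack{a,a'\notin J_\tau\\a\ne a'}}|\mathbb E_\tau[u_au_{a'}]|. \tag{5}$$

Let $\mathcal A\subseteq\mathcal H$ be any subfamily of size $\lambda^{36}$. Use the inner products given by the uniform distributions on $E_0$ and $E_0^2$. The vectors $v_H=1_H-p$ have norm at most 1, and $|\langle v_H,v_{H'}\rangle|\le\delta$ for $H\ne H'$ by Lemma 3.1(a). The same is true of the vectors $v_H\otimes v_H$. For $H\in\mathcal A$, both Gram matrices therefore have largest eigenvalue at most $1+|\mathcal A|\delta=2$.

Each expectation on the right of (5) is the inner product of $v_H$ or $v_H\otimes v_H$ with a density that does not depend on $H$. That density has norm at most 3. So the squares of these expectations sum to at most 18 over $H\in\mathcal A$, and their absolute values average at most $5\lambda^{-18}$.

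The coefficients in (5) have total absolute value at most $2dR+R^2\le2R^2$. Multiplying (5) by $\mathbb Eg_\tau$ and summing over $\tau$ gives
$$\frac1{|\mathcal A|}\sum_{H\in\mathcal A}\mathbb E[g\varphi_H]\ge-10R^2\lambda^{-18}-R^2\exp(-\lambda)>-\varepsilon.$$
Thus not all members of $\mathcal A$ satisfy the inequality in the statement. ■

On $\Omega^q$, write $\varphi_{j,H}$ and $t_{j,H}$ for $\varphi_H$ and $t_H$ evaluated at the $j$th tuple.

**Lemma 4.3:** *If $g$ is admissible on $\Omega^q$, then fewer than $\lambda^{73}$ pairs $(j,H)$ satisfy $\mathbb E[g\varphi_{j,H}]\le-\varepsilon$.*

**Proof:** The conditional expectation of $g$ given the $j$th tuple is admissible on $\Omega$. By Lemma 4.2, each $j$ occurs in fewer than $\lambda^{36}$ such pairs.

Suppose that there are $K=\lambda^{37}$ such pairs with distinct $j$, and let $S$ be the sum of their test functions. Then $\mathbb E[gS]\le-K\varepsilon$. The summands of $S$ are independent, have positive mean and lie in $[-R^2,R^2]$. By Hoeffding's inequality,
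$$\Pr[S<-K\varepsilon/2]\le\exp\bigl(-K\varepsilon^2/(8R^4)\bigr)\le\exp(-4\lambda).$$
Hence $\mathbb E[gS]\ge-K\varepsilon/2-KR^2\exp(-\lambda)>-K\varepsilon$, a contradiction. ■

We use the following form of Yannakakis' theorem [18]. Given finitely many valid inequalities and finitely many points of a polytope $Q$, the matrix of their slacks is a sum of at most $\mathrm{xc}(Q)+1$ nonnegative matrices of rank one. Let $B_0$ be the base polytope of the matroid in Lemma 3.2.

**Theorem 4.4:** *Let $1\le q\le\exp(\lambda)$. Every polytope $Q$ with $B_0^q\subseteq Q\subseteq(1+\frac1{2R})P_0^q$ satisfies*
$$\mathrm{xc}(Q)\ge qN/\lambda^{73}-1.$$

**Proof:** By (3), the inequality $x(E_0\setminus H)\le R-1$ is valid for $P_0$. Hence, for each pair $(j,H)$, the inequality
$$x(\{j\}\times(E_0\setminus H))\le R-\tfrac12$$
is valid for $Q$.

Assign a point of $B_0^q$ to each $\omega\in\Omega^q$ as follows. In block $j$, take the base formed by the entries of the $j$th tuple if they form one, and take a fixed base otherwise. Let $F_{j,H}(\omega)$ be the slack of the inequality $(j,H)$ at this point. Then $0\le F_{j,H}\le R$. By Lemma 3.2, $F_{j,H}=t_{j,H}-\frac12$ with probability at least $1-\lambda^{-60}$.

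Take a nonnegative factorization
$$F_{j,H}(\omega)=\sum_{i=1}^s\alpha_i(j,H)\,g_i(\omega)$$
with $s$ minimum, scaled so that $\mathbb Eg_i=1$ for all $i$. We have $s\le\mathrm{xc}(Q)+1$. Since the matrix has $qN$ rows, also $s\le qN\le\exp(2\lambda)$. Taking expectations gives
$$\sum_i\alpha_i(j,H)\le pR+R\lambda^{-60}\le\lambda^4/2. \tag{6}$$

Let $G$ be the event that $g_i\le\exp(3\lambda)$ for all $i$. By Markov's inequality, $G$ fails with probability at most $\exp(-\lambda)$. Each function $g_i1_G$ is admissible. For every pair $(j,H)$, Lemma 4.1 yields
$$\sum_i\alpha_i(j,H)\,\mathbb E[g_i1_G\varphi_{j,H}]=\mathbb E[1_GF_{j,H}\varphi_{j,H}]\le-0.6+2R^3\bigl(\exp(-\lambda)+\lambda^{-60}\bigr)\le-\tfrac12.$$
By (6), some $i$ satisfies $\mathbb E[g_i1_G\varphi_{j,H}]\le-\varepsilon$. By Lemma 4.3, each $i$ does so for fewer than $\lambda^{73}$ of the $qN$ pairs. Therefore $s\ge qN/\lambda^{73}$. ■

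Lemmas 2.2 and 3.3 and Theorem 4.4 now give the main result.

**Theorem 4.5:** *Let $n$ be sufficiently large, and let $6n\le r\le\exp(n^{1/222})$. There are an integral polymatroid $P$ on at most $n$ elements and an integer $l\le(\ln r)^7$ with the following properties.*

(1) *$\mathrm{xc}(P)\le r$.*

(2) *The $l$-lower truncation $P'$ of $P$ is the independence polytope of a matroid.*

(3) *Let $B'$ be the base polytope of that matroid. Every polytope $Q$ with $B'\subseteq Q\subseteq(1+(\ln r)^{-7})P'$, and in particular each of $B'$ and $P'$, satisfies*
$$\mathrm{xc}(Q)\ge\frac{nr}{(\ln r)^{222}}.$$

**Proof:** Let $\lambda$ be the least multiple of 10 with $\lambda\ge\ln r$. Put $q=\lfloor n/m\rfloor$ and $N=\lfloor r/(10m)\rfloor$. Since $n\ge(\ln r)^{222}\ge2m$, we have
$$\frac n{2m}\le q\le\exp(\lambda),\qquad\frac r{20m}\le N\le\exp(\lambda).$$

Take the matroid of Section 3, and let $P=P(\rho)$ with $\rho$ given by (2). Here $l=R\le(\ln r)^7$, and the ground set has $qm\le n$ elements. Lemmas 2.2 and 3.3 give $\mathrm{xc}(P)\le5Nm+3n\le r$. They also give $P'=P_0^q$, which is the independence polytope of the direct sum of $q$ copies of the matroid. Thus $B'=B_0^q$.

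Finally, $(\ln r)^{-7}\le25\lambda^{-7}=1/(2R)$, so Theorem 4.4 applies to $Q$. For large $n$ it gives
$$\mathrm{xc}(Q)\ge\frac{nr}{40\lambda^{221}}-1\ge\frac{nr}{(\ln r)^{222}}.\qquad■$$

## 5. Concluding remarks

Start from a polymatroid with at most $n$ elements and extension complexity at most $r$, and apply lower truncations, vector truncations, deletions and contractions. For $n$ and $r$ as in Theorem 4.5, the largest extension complexity that can result lies between $nr/(\ln r)^{222}$ and $n(r+2)$. One lower truncation already attains the lower bound.

Any substantial improvement of (1) must therefore use more about the polymatroid than the size of its formulation. Our examples are not claimed to be transversal or to arise from network flow. They do not decide whether the $O(|E|^2)$ bound of [7] for $(k,l)$-sparsity matroids with $k<l$ is tight. It would also be interesting to know whether the polylogarithmic gap can be removed, and whether Theorem 4.5 holds for integral polymatroids with $l=1$.
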